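# Discrepancy Determines the Query Complexity of Unlearning Adaptive Prefix Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the query complexity of exact unlearning for algorithms that read their data through adaptive prefix sums, for every bounded set of summands in every normed space. Approximating an average to accuracy $\alpha$ takes $N$ random points, where $N$ is given by Rademacher averages, or $M$ well-chosen points, where $M$ is given by hereditary discrepancy. We show that on $n$ data points, training costs $N$ queries and the optimal amortized cost of a deletion is $MN/n$. These bounds hold up to factors polylogarithmic in $n$, in the cost and in $\alpha$, with no dependence on the dimension or the size of the data universe. The upper bound comes from a total variation stable mechanism for sums that needs no sensitivity bound and adapts to the discrepancy of its input. The lower bound holds even for approximate unlearning with unrestricted hidden state. We also obtain the optimal stable error for every class of linear queries, including classes that cannot be released with differential privacy.

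## 1 Introduction

Exact unlearning asks that, after a deletion, a trained system have the same distribution as one trained without the deleted point. Retraining achieves this, and the question is how much of its cost can be avoided.

Ullah and Arora (2023) posed this question for whole classes of iterative algorithms, described by the queries they make. Their main result concerns adaptive prefix sums of bounded vectors in $\mathbb R^d$. With Gaussian noise of norm $\tilde O(\sqrt d/\rho)$, a deletion costs a $\tilde O(\rho)$ fraction of retraining. They prove no lower bound, and they ask about other query classes. We solve the problem for prefix sums over an arbitrary class.

**Motivating Example:** At step $t$, a learner uses its current model to map the $t$-th data point into the plane. To update the model, it needs to know how many of the points so far lie in each halfplane, to within $\alpha n$. Sampling suggests a training cost of $\alpha^{-2}$ queries. If we retrain only when a sampled point is deleted, a deletion costs $\alpha^{-4}/n$.

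To do better, one would normally add the noise of a differentially private mechanism. Here no such mechanism exists, even for thresholds on a line (Bun et al., 2015). We show that the optimal cost is nevertheless $\tilde\Theta(\alpha^{-10/3}/n)$. The exponent comes from the fact that halfplanes on $m$ points have discrepancy $\Theta(m^{1/4})$.

### 1.1 Our Results and Techniques

Let $\mathcal X$ be the set of possible summands. With $\epsilon_i$ denoting signs, put
$$h(m)=\sup_{x_1,\dots,x_m\in\mathcal X}\ \min_{\epsilon}\Big\|\sum_i\epsilon_ix_i\Big\|,\qquad r(s)=\sup_{x_1,\dots,x_s\in\mathcal X}\ \mathbb E_\epsilon\Big\|\sum_i\epsilon_ix_i\Big\|,$$
$$M(\alpha)=\max\{m\le n: h(m)>\alpha m\},\qquad N(\alpha)=\max\{s\le n: r(s)>\alpha s\},$$
where $\max\emptyset=0$. Thus $N$ is the usual sample complexity, and $M\le N$ is the coreset size obtained by repeated halving.

**Optimal query complexity:** Our main result is the following. Section 2 gives the definitions.

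**Theorem 1.** *There is $\Lambda=O(\log^{10}n)$ such that, for every normed space, every $\mathcal X$ and every $\alpha>0$, the optimal amortized query complexity $U$ of $\alpha$-accurate exact unlearning satisfies*
$$c\,\frac{M(\Lambda\alpha)\,N(\Lambda\alpha)}{n}\ \le\ U\ \le\ \Lambda\,\frac{M(\alpha/\Lambda)\,N(\alpha/\Lambda)}{n}.$$
*The same bounds hold for approximate weak unlearning. The scheme attaining the upper bound trains with at most $\Lambda N(\alpha/\Lambda)$ expected queries, and every $\alpha$-accurate scheme needs $cN(\Lambda\alpha)$.*

So the best possible ratio of unlearning cost to optimal training cost is the coreset size divided by $n$. Table 1 gives examples.

| Summands | $h(m)$ | Queries per deletion |
|---|---|---|
| Euclidean unit ball in $\mathbb R^d$ | $\sqrt{\min(m,d)}$ | $\min(\sqrt d\,\alpha^{-3},\alpha^{-4})/n$ |
| Threshold counts on a line | $1$ | $\alpha^{-3}/n$ |
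| Box counts, fixed dimension | $\mathrm{polylog}(m)$ | $\alpha^{-3}/n$ |
| Halfspace counts, fixed dimension $d$ | $m^{1/2-1/(2d)}$ | $\alpha^{-4+2/(d+1)}/n$ |

*Table 1: Optimal costs up to polylogarithmic factors, for $n^{-1/2}\le\alpha\le1/\mathrm{polylog}(n)$. Training costs $\alpha^{-2}$ in every row.*

**Stable sums in any norm:** The main ingredient is a $\rho$-TV stable estimate of a sum of $n$ vectors, with error $\tilde O(h(\rho n)/\rho)$. It uses a small sample to choose a Gaussian noise distribution. Each vector is then split into a part that this noise hides and a remainder that can be estimated by sampling.

The difficulty is that the split depends on the whole dataset, and must itself be stable against a worst-case change. We define it on subsamples by a Euclidean projection that may give up on any one point at unit cost. We then average over subsamples.

**Lower bound:** A bound on stability does not bound the number of queries, because an algorithm can store old computations or prepare future ones. We show that along a random deletion sequence, any correct scheme passes through $\Omega(M)$ *distinct* trajectories. Each trajectory poses a separate estimation problem of cost $\Omega(N)$.

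### 1.2 Related work

Unlearning through TV stability and coupling is due to Ullah et al. (2021). We take the query model and the coupling of binary trees from Ullah and Arora (2023), who build on the tree mechanism of Dwork et al. (2010). Nguyen-Tang and Arora (2026) use this approach in reinforcement learning. Other lower bounds for unlearning concern space (Cherapanamjeri et al., 2025), statistical risk (Regehr et al., 2026), or first-order methods without access to the deleted data (Van Waerebeke et al., 2026). We know of no earlier characterization of unlearning cost by query class.

Discrepancy is a familiar tool in differential privacy. Muthukrishnan and Nikolov (2012) use it for reconstruction, and our decoding step is their argument. Nikolov et al. (2013) and Nikolov (2015) give nearly optimal private mechanisms for mean squared error, losing factors logarithmic in the universe size. Błasiok et al. (2019) treat maximum error under concentrated privacy, with a gap of about $1/\alpha$ in sample size. Some dependence on the universe is unavoidable under privacy (Bun et al., 2015). A TV stable algorithm can avoid it by exposing a few points, which act like the public data of Bassily et al. (2020).

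Our proofs use the factorization theorem of Dadush et al. (2018). We also adapt four known ideas:

- ridge Nyström approximation (Alaoui and Mahoney, 2015);
- stabilization by bagging (Soloff et al., 2024);
- Pisier's bound on the Rademacher projection (Pisier, 1989);
- the use of fresh randomness at each tree node against adaptive inputs (Braverman et al., 2021).

## 2 Problem Setup and Preliminaries

Let $X$ be a real normed space and let $\mathcal X\subset X$ be bounded, with $0\in\mathcal X$. To avoid measurability questions we take $\mathcal X$ countable. A separable set can be rounded to a countable dense subset with arbitrarily small error.

Throughout, $n\ge16$, the letters $c,C$ denote absolute constants, and $\ell=\lceil C_0\log(2n)\rceil$ for a sufficiently large constant $C_0$. Euclidean norms are written $|\cdot|$, and $g$ is a standard Gaussian vector. A *$p$-sample* of a set contains each element independently with probability $p$.

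**Query model:** A dataset is a sequence $S=(z_1,\dots,z_n)$ of slots, each holding a data point or the empty symbol $\bot$. A learner is given by measurable functions $f_t$ with values in $\mathcal X$, where $f_t(\cdot\,;\bot)=0$. Answers $y_1,\dots,y_n\in X$ determine the *increments*
$$x_t=f_t(y_1,\dots,y_{t-1};z_t).$$
The learner's model is any function of the answers.

A scheme sees the learner and the data only through queries. One query evaluates $f_t(\cdot\,;z_t)$, for one $t$, at a history of the scheme's choice. As in Ullah and Arora (2023), we count only queries. A scheme is *$\alpha$-accurate* if, on every instance, training returns answers with
$$\max_t\Big\|y_t-\sum_{i\le t}x_i\Big\|\le\alpha n$$
with probability at least $0.999$. The sum includes increments that were never evaluated.

**Unlearning requests:** An *edit* replaces the content of one slot, and a *deletion* replaces it by $\bot$. Requests are fixed independently of the scheme's randomness.

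**Definition 1.** A scheme satisfies *exact unlearning* if, after any sequence of requests, its answers and entire stored state have the same law as after training on the current dataset. It satisfies *approximate weak unlearning* if the two laws of the answers alone are within total variation distance $10^{-3}$.

**Definition 2.** The *amortized query complexity* is the worst-case expected number of queries for training followed by at most $n$ deletions, divided by $n$.

Including training follows Ginart et al. (2019). Without it, a scheme could precompute every future state for free.

Ullah and Arora (2023) put an unordered dataset in random order, and fill a deleted position with the last point. This preserves the uniform order and amounts to two edits. Our upper bounds therefore hold in their setting, with $n$ a bound on the dataset size. Our lower bound treats the order as part of the input.

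**Stability and coupling:** A randomized map is *$\rho$-TV stable* if changing one input changes its output law by at most $\rho$ in total variation. Given laws $P,Q$ and a draw $y\sim P$, the *maximal coupling step* keeps $y$ with probability $\min(1,\frac{dQ}{dP}(y))$. Otherwise it draws from the normalization of $(Q-P)_+$. The result has law $Q$, and it differs from $y$ with probability $\mathrm{TV}(P,Q)$.

**Discrepancy of a given input:** For a finite family $x=(x_i)$, define $h_x(m)$ and $r_x(s)$ as above, maximizing over subfamilies of at most $m$ and $s$ vectors. Splitting a subfamily into pieces gives
$$h_x(k)\le\lceil k/m\rceil\,h_x(m),\qquad r_x(k)\le\lceil k/s\rceil\,r_x(s).\tag{1}$$
The same holds for $h$ and $r$. Also $\|x_i\|\le h_x(1)$ and $h\le r$.

**Gaussian factorization:** For an index set $V$, let $\Gamma(V)$ be the least value of $\mathbb E\|Lg\|$ over linear maps $L$ from a Euclidean space to $X$ such that $x_i=La_i$ with $|a_i|\le1$ for all $i\in V$.

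By restricting to the span of the $a_i$, we may assume that $L$ maps $\mathbb R^{|V|}$ into the span of $(x_i)_{i\in V}$. The minimum is then attained by compactness. Fix a minimizer $L_V$ by a rule depending only on $(x_i)_{i\in V}$. The function $\Gamma$ is monotone, and direct sums show that $\Gamma(V\cup V')\le\Gamma(V)+\Gamma(V')$.

## 3 Stable Sums in Any Norm

We begin without adaptivity. Algorithm 1 works in rounds. Each round estimates the sum over a subset $J$ of the remaining indices $I$, and then removes $J$.

> **Algorithm 1: $\mathsf{StableSum}_p\big((x_i)_{i\in A}\big)$, for $A\subseteq[n]$**
>
> Set $I=A$ and $y=0$. Repeat the following $\ell$ times with independent randomness, then output $y$.
>
> 1. Draw $p$-samples $R_1,\dots,R_\ell$ of $I$, with union $R$. Set $L=32L_R$ and $\tau=6\sqrt\ell\,\Gamma(R)$.
> 2. For $T\subseteq I$, let $w_i(T)=(q_i(T),\phi_i(T))\in[0,1]\times\mathbb R^{|R|}$, $i\in T$, be the unique solution of
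> $$\min\ \sum_{i\in T}\big((1-q_i)^2+|\phi_i|^2\big)\quad\text{subject to}\quad\mathbb E_\epsilon\Big\|\sum_{i\in T}\epsilon_i(q_ix_i-L\phi_i)\Big\|\le\tau.\tag{2}$$
> 3. For $i\in I$, set $\bar w_i=(\bar q_i,\bar\phi_i)=\mathbb E\,w_i(T\cup\{i\})$, where $T$ is a $p$-sample of $I$. Set $\psi_i=\bar\phi_i/\max(\bar q_i,\frac14)$.
> 4. Draw $p$-samples $T_1,\dots,T_\ell$ of $I$. Set $\hat q_i=\frac1\ell\sum_kq_i(T_k\cup\{i\})$ and $J=\{i\in I:\hat q_i\ge\frac12\}$.
> 5. Draw a $p$-sample of $I$, with indicators $\delta_i$. Set
> $$u=\sum_{i\in J}\Big(1-\frac{\delta_i}p\Big)\psi_i,\qquad y\leftarrow y+\frac1p\sum_{i\in J}\delta_ix_i+L\Big(u+\frac gp\Big),\qquad I\leftarrow I\setminus J.$$

The vector $L\psi_i$ is a prediction of $x_i$, and step 5 uses it to correct a sampling estimate. The weight $q_i$ allows program (2) to give up on a point that it cannot predict. Step 4 passes such points to later rounds. It uses $\hat q_i$ in place of $\bar q_i$ so that an unsampled point cannot affect whether any other point belongs to $J$.

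**Theorem 2.** *For every $p\in(0,1]$, Algorithm 1 is $20\ell^2p$-TV stable. For every input and every integer $m\ge1$, its output satisfies*
$$\mathbb E\Big\|y-\sum_{i\in A}x_i\Big\|\le C\ell^9\Big(\frac1p+\frac{|A|}m\Big)h_x(m).$$

The algorithm needs to know the norm, but nothing about $\mathcal X$.

## 4 Prefix-sum Queries

Fix integers $1\le m\le s\le n$, and put $\theta=s/n$ and $p=m/s$.

### 4.1 Learning with Independently Sampled Nodes

The nodes of the tree are the dyadic intervals contained in $[n]$, ordered by right endpoint and then by length. Each slot lies in at most $\ell$ nodes, and each prefix is a disjoint union of at most $\ell$ nodes.

A single sample shared by all nodes could be attacked by an adaptive learner (Ben-Eliezer and Yogev, 2020). We give each node its own samples, which affect no answer until the node is complete.

The *median* of $\ell$ vectors is the one at the center of the smallest ball containing more than half of them, with ties broken by index.

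> **Algorithm 2: $\mathsf{Learn}$**
>
> For each node $v$, draw independent $\theta$-samples $A_{v,1},\dots,A_{v,\ell}$ of $v$. For $t=1,\dots,n$:
>
> 1. If $t$ belongs to some $A_{v,k}$, query $x_t$.
> 2. For each node $v$ ending at $t$, let $Y_v$ be the median of the vectors $\theta^{-1}\mathsf{StableSum}_p\big((x_i)_{i\in A_{v,k}}\big)$, $k\le\ell$.
> 3. Let $y_t$ be the sum of $Y_v$ over the dyadic decomposition of $[t]$.
>
> Store the dataset, the sets $A_{v,k}$, the queried increments and the $Y_v$. Discard the internal randomness of $\mathsf{StableSum}$.

### 4.2 Unlearning by Coupling the Nodes

> **Algorithm 3: $\mathsf{Unlearn}$, for an edit of slot $j$**
>
> Update the dataset. If $j$ belongs to no $A_{v,k}$, stop. Otherwise, query the new increment $x_j'$ at the stored history. For each node $v\ni j$, in order:
>
> 1. Apply the maximal coupling step to $Y_v$, from its law with $x_j$ to its law with $x_j'$. The other increments and the sets $A_{v,k}$ are held fixed.
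> 2. If $Y_v$ changes, discard all later computation, resume Algorithm 2 from this point using $x_j'$, and leave the loop.
>
> Store $x_j'$ in place of $x_j$.

Both laws in step 1 are determined by known increments, so the coupling makes no queries.

**Theorem 3.** *Algorithms 2 and 3 have the following properties.*

1. *They satisfy exact unlearning for every sequence of edits.*
2. *Training takes at most $\ell^2s$ expected queries. Each edit takes at most $21\ell^6ms/n$.*
3. *With probability at least $1-n^{-10}$, every answer has error at most*
$$C\ell^{10}\,n\Big(\frac{h_x(m)}m+\frac{r_x(s)}s\Big),$$
*where $x$ is the realized sequence of increments. The second term is absent when $s=n$.*

### 4.3 A Matching Lower Bound

In the hard instance, the answers on the first half of the slots approximately reveal which points have been deleted. The learner decodes this set and uses it to select a row of a random table. On the second half, it asks for a sum determined by that row.

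**Theorem 4.** *Let $1\le m,s\le n$ and*
$$0<\alpha\le c\min\Big\{\frac{h(m)}{m\log(2m)},\ \frac{r(s)}s\Big\}.$$
*For every $\alpha$-accurate scheme with approximate weak unlearning, some instance and some sequence of at most $n/2$ deletions require $cms$ expected queries, training included. Every $\alpha$-accurate scheme requires $cs$ expected queries for training alone on some instance.*

## 5 Applications

### 5.1 Arbitrary Classes of Linear Queries

Let $\mathcal Q$ be a uniformly bounded class of real functions on the data space. Represent a point $z$ by the vector $(q(z))_{q\in\mathcal Q}$ with the supremum norm. One estimate of the sum then answers every query in $\mathcal Q$.

**Theorem 5.** *Let $1/n\le\rho\le1/2$. The least worst-case expected error of a $\rho$-TV stable estimate of $\sum_ix_i$ on $\mathcal X^n$ lies between*
$$\frac c\ell\cdot\frac{h(\lceil\rho n\rceil)}\rho\qquad\text{and}\qquad C\ell^{11}\cdot\frac{h(\lceil\rho n\rceil)}\rho.$$

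A learner can read any number of adaptively chosen queries from this estimate. After a deletion and a maximal coupling step, it has to be rerun with probability at most $\rho$.

### 5.2 Vectors and Geometric Counts

Table 1 follows from Theorem 1 and the classical discrepancy bounds listed in it; see Matoušek (1999) for the geometric ones. In every row $r(s)=\Theta(\sqrt s)$.

For the Euclidean ball, the bound of Ullah and Arora (2023) is $\tilde O(\min(n,\sqrt d/\alpha))$ queries per deletion. Theorem 1 shows that for ordered data this is optimal when $\alpha\le n^{-1/2}$. For larger $\alpha$ it can be improved as shown in the table.

### 5.3 Smooth Stochastic Convex Optimization

Let the losses $\mathcal L(w;z)$ be convex, $G$-Lipschitz and $H$-smooth on a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter $D$. Following Ullah and Arora (2023), consider variance-reduced Frank–Wolfe:
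$$x_t=t\nabla\mathcal L(w_t;z_t)-(t-1)\nabla\mathcal L(w_{t-1};z_t),\qquad w_{t+1}=\Big(1-\frac1t\Big)w_t+\frac1t\arg\min_{v\in\mathcal W}\langle y_t,v\rangle.$$

**Corollary 6.** *Run Algorithm 2 with $s=n$ on $n$ i.i.d. samples, and suppose that $h_x(m)\le\bar h$ almost surely. Exact unlearning takes $\tilde O(m)$ expected gradient evaluations, and $w_{n+1}$ has expected excess population risk*
$$\tilde O\Big(\frac{(G+HD)D}{\sqrt n}+\frac{D\bar h}m\Big).$$

One can always take $\bar h=(G+HD)\sqrt d$, which recovers their rate with $m=\rho n$. If the increments lie in a centered ellipsoid with semi-axes $a_i$, one can take $\bar h=(\sum_ia_i^2)^{1/2}$ (Banaszczyk, 1990). The algorithm need not know the ellipsoid. We make no optimality claim here, since the learner in Theorem 4 need not be a convex optimization method.

## 6 Conclusion

For adaptive prefix sums, Rademacher averages determine the cost of training, and hereditary discrepancy determines the fraction of that cost paid per deletion. Weak or approximate unlearning gains at most polylogarithmic factors in cost and accuracy.

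These results concern queries. Step 3 of Algorithm 1 averages over exponentially many subsets, and we have not given a fast implementation. We also leave open adaptive deletion requests, and lower bounds for schemes that may reorder the data.

## A Additional Preliminaries

We use the following known results. For (F2) and the comparison in (F3), see Ledoux and Talagrand (1991).

**(F1) Factorization** (Dadush et al., 2018). In every normed space,
$$\Gamma(V)\le C\log^4(2|V|)\ \max_{W\subseteq V}\ \min_\epsilon\Big\|\sum_{i\in W}\epsilon_ix_i\Big\|.$$
This is their approximation of hereditary discrepancy, applied in the span of the vectors. Their exponent is smaller than $4$.

**(F2) Rademacher sums.** Let $Z=\sum_i\epsilon_iv_i$. Multiplying the $v_i$ by scalars in $[-1,1]$ cannot increase $\mathbb E\|Z\|$. We have $\mathbb E\|Z\|^2\le2(\mathbb E\|Z\|)^2$ (Latała and Oleszkiewicz, 1994). For independent Bernoulli($p$) variables $\delta_i$,
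$$\mathbb E\Big\|\sum_i(\delta_i-p)v_i\Big\|\le2\,\mathbb E\Big\|\sum_i\epsilon_i\delta_iv_i\Big\|.$$

**(F3) Gaussians.** If $\sum_ic_ic_i^\top\preceq\kappa\,\mathrm{Id}$, then $\mathbb E\|\sum_i\epsilon_iLc_i\|\le\sqrt{\pi\kappa/2}\ \mathbb E\|Lg\|$. In particular, $\|L\|\le2\mathbb E\|Lg\|$. The laws of $u+g/p$ and $u'+g/p$ are within total variation distance $p|u-u'|/\sqrt{2\pi}$.

**(F4) Matrix Chernoff** (Tropp, 2012). Suppose a sum of independent positive semidefinite matrices of order at most $n$ has mean at least $\frac12\mathrm{Id}$, and each summand has norm at most $1/\ell$. Then the sum is at least $\frac14\mathrm{Id}$, except with probability $ne^{-\ell/16}$.

**(F5) The theorems of Markov and John.** A real polynomial $P$ of degree at most $\ell$ satisfies $|P'(0)|\le4\ell^2\max_{[0,1/2]}|P|$. A normed space of dimension at most $n$ is isomorphic to a Euclidean space with distortion at most $\sqrt n$.

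**(F6) Ballot theorem.** In a random ordering of $a$ copies of $+1$ and $b<a$ copies of $-1$, all nonempty partial sums are positive with probability $1-2b/(a+b)$.

## B Missing Proofs from Section 3

Call the test in step 4 *accurate* if $|\hat q_i-\bar q_i|\le\frac14$ for all $i\in I$. Given $I$ and $R$, Hoeffding's inequality bounds its failure probability by $2ne^{-\ell/8}\le1/(8n)$. Write $\mathrm{val}(T)$ for the optimal value of (2). Since zero is feasible, $\mathrm{val}(T)\le|T|$.

**Proof of Theorem 2.** Stability is Lemma 4. For accuracy, the vector added to $y$ in one round differs from $\sum_{i\in J}x_i$ by
$$\sum_{i\in J}\Big(\frac{\delta_i}p-1\Big)(x_i-L\psi_i)+\frac{Lg}p.\tag{3}$$
Condition on $I$ and $R$. The last term has expected norm $32\Gamma(R)/p$.

If the test is accurate, every $i\in J$ has $\bar q_i\ge\frac14$, and so $x_i-L\psi_i=(\bar q_ix_i-L\bar\phi_i)/\bar q_i$. By (F2) and Lemma 3, the sum in (3) then has expected norm at most $\frac2p\cdot4\cdot12\ell^2\tau$.

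If the test is inaccurate, we use $|\psi_i|\le4$, which follows from Lemma 1. The sum has expected norm at most $2n(h_x(1)+4\|L\|)$, and $\|L\|\le64\Gamma(R)$. This case has probability at most $1/(8n)$.

Altogether, (3) has conditional expected norm at most $C(\ell^{5/2}\Gamma(R)+h_x(1))/p$. By (F1), (1) and $\mathbb E|R|\le\ell p|A|$,
$$\mathbb E\,\Gamma(R)\le C\ell^4\big(1+\ell p|A|/m\big)h_x(m).$$
Summing over the $\ell$ rounds gives a bound of the claimed form.

Finally, by Lemma 2 the expected number of indices left at the end is at most $n2^{-\ell}+2/p\le3/p$. Omitting them adds expected error at most $3h_x(1)/p$. ∎

### B.1 Lemmas for Stable Sums

**Lemma 1.** *Fix $L$ and $\tau$. For $j\notin T$,*
$$|\phi_j(T\cup\{j\})|^2+\sum_{i\in T}|w_i(T\cup\{j\})-w_i(T)|^2\le1.$$

*Proof.* Program (2) is the Euclidean projection of the point $o=((1,0))_{i\in T}$ onto a closed convex set $K_T$. Extending $w(T)$ by $(q_j,\phi_j)=(0,0)$ is feasible for $T\cup\{j\}$. Hence $\mathrm{val}(T\cup\{j\})\le\mathrm{val}(T)+1$.

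Let $w'$ be the restriction of $w(T\cup\{j\})$ to $T$. By (F2), $w'\in K_T$. The projection inequality gives $|w'-o|^2\ge\mathrm{val}(T)+|w'-w(T)|^2$. Since $\mathrm{val}(T\cup\{j\})\ge|w'-o|^2+|\phi_j(T\cup\{j\})|^2$, the claim follows. ∎

**Lemma 2.** *In a round starting from $I$, we have $\mathbb E|I\setminus J|\le|I|/2+1/p$.*

*Proof.* We may assume $p|I|\ge1$. Let $T$ be an independent $p$-sample of $I$. We first show that
$$\mathbb E\,\mathrm{val}(T)\le p|I|/128,\tag{4}$$
where the expectation is over $T$ and $R_1,\dots,R_\ell$.

*Two likely events.* The variables $\Gamma(T),\Gamma(R_1),\dots,\Gamma(R_\ell)$ are i.i.d. Hence $\Gamma(T)\le\max_k\Gamma(R_k)\le\Gamma(R)$, except with probability $1/(\ell+1)$. In that case $V=R_1\cup T$ satisfies
$$\Gamma(V)\le2\Gamma(R).\tag{5}$$

Write $x_i=L_Vb_i$ with $|b_i|\le1$ for $i\in V$, where the $b_i$ depend only on $V$. Let $B$ be the matrix with columns $b_i$, $i\in R_1$. Put
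$$\Sigma=\ell\,\mathrm{Id}+BB^\top,\qquad\Sigma_V=\ell\,\mathrm{Id}+\sum_{i\in V}b_ib_i^\top.$$
Given $V$, its elements belong to $R_1$ independently with probability $1/(2-p)\ge\frac12$. Apply (F4) to $\Sigma_V^{-1/2}\Sigma\Sigma_V^{-1/2}$, treating its deterministic part as $\ell$ copies of $\Sigma_V^{-1}$. Except with probability $ne^{-\ell/16}$, we obtain
$$\sum_{i\in T}b_ib_i^\top\preceq\Sigma_V\preceq4\Sigma.\tag{6}$$
For $C_0$ large, (5) and (6) both hold except with probability $2^{-17}$.

*A feasible point.* Suppose both hold. For $i\in T$ let $c_i=B^\top\Sigma^{-1}b_i$, so that $b_i-Bc_i=\ell\,\Sigma^{-1}b_i$. By (6),
$$\sum_{i\in T}c_ic_i^\top\preceq4B^\top\Sigma^{-1}B\preceq4\,\mathrm{Id},\qquad\sum_{i\in T}(b_i-Bc_i)(b_i-Bc_i)^\top\preceq4\ell^2\Sigma^{-1}\preceq4\ell\,\mathrm{Id}.$$
Write $x_i=L_Ra_i$ with $|a_i|\le1$ for $i\in R_1$, and let $W$ be the matrix with these columns $a_i$. Then $L_RW=L_VB$. Choose $q_i=1$ and $\phi_i=Wc_i/32$, so that
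$$q_ix_i-L\phi_i=L_V(b_i-Bc_i).$$
By (F3) and (5), the Rademacher average of these vectors is at most $\sqrt{2\pi\ell}\cdot2\Gamma(R)\le\tau$. The point is therefore feasible. Its objective value is
$$\frac1{1024}\sum_{i\in T}|Wc_i|^2\le\frac{4\,\mathrm{tr}(WW^\top)}{1024}\le\frac{|R_1|}{256}.$$

When (5) or (6) fails we use $\mathrm{val}(T)\le|T|$. Since $\mathbb E|T|^2\le2(p|I|)^2$, Cauchy–Schwarz bounds this contribution by $p|I|/256$. This proves (4).

*Conclusion.* Given $R$, Jensen's inequality yields
$$\mathbb E_T\,\mathrm{val}(T)\ge p\sum_{i\in I}(1-\bar q_i)^2\ge\frac p{16}\,\big|\{i:\bar q_i<\tfrac34\}\big|.$$
By (4), the last set has expected size at most $|I|/8$. If the test is accurate, every other index of $I$ belongs to $J$. Thus $\mathbb E|I\setminus J|\le|I|/8+|I|/(8n)\le|I|/2$. ∎

The next lemma shows that averaging nearly preserves the constraint in (2). Jensen's inequality does not suffice, because each index is averaged under a different conditioning.

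**Lemma 3.** *Fix $I$, $L$ and $\tau$, and let $T$ be a $p$-sample of $I$. Then*
$$\mathbb E_{T,\epsilon}\Big\|\sum_{i\in T}\epsilon_i(\bar q_ix_i-L\bar\phi_i)\Big\|\le12\ell^2\tau.$$

*Proof.* The variables $\xi_i=\epsilon_i\mathbf 1[i\in T]$ are independent and determine $T$. Define
$$F(\xi)=\sum_{i\in T}\xi_i\big(q_i(T)x_i-L\phi_i(T)\big).$$
This function takes values in the span of $(x_i)_{i\in I}$, which has dimension at most $n$. Write $\|F\|_{L_2}=(\mathbb E\|F\|^2)^{1/2}$. The constraint in (2) and (F2), applied for each $T$, give $\|F\|_{L_2}\le\sqrt2\,\tau$.

Let $F=\sum_kF_k$ be the Hoeffding (Efron–Stein) decomposition, where $F_k$ collects the components depending on exactly $k$ coordinates. By symmetry of the signs, $F_0=0$ and
$$F_1=\sum_i\mathbb E[F\mid\xi_i]=\sum_i\xi_i(\bar q_ix_i-L\bar\phi_i).$$
So it suffices to bound $\|F_1\|_{L_2}$.

For $t\in[0,1]$, let $\xi^t$ keep each coordinate of $\xi$ with probability $t$ and resample it otherwise. Then $\sum_kt^kF_k=\mathbb E[F(\xi^t)\mid\xi]$, and this has $L_2$ norm at most $\|F\|_{L_2}$.

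For a Euclidean norm the $F_k$ are orthogonal. John's theorem therefore gives $\|F_k\|_{L_2}\le\sqrt n\,\|F\|_{L_2}$. For $t\le\frac12$, the terms with $k>\ell$ have total norm at most $2^{-\ell}\sqrt n\,\|F\|_{L_2}\le\|F\|_{L_2}$.

Hence the polynomial $P(t)=\sum_{k\le\ell}t^kF_k$ has norm at most $2\|F\|_{L_2}$ on $[0,\frac12]$. Compose it with a norming functional of $P'(0)=F_1$ and apply Markov's inequality (F5). This gives $\|F_1\|_{L_2}\le8\ell^2\|F\|_{L_2}\le12\ell^2\tau$. ∎

**Lemma 4.** *Algorithm 1 is $20\ell^2p$-TV stable.*

*Proof.* Let the inputs $x,x'$ differ only at $j$, and mark the second run by primes. Generate each sample in steps 1, 4 and 5 by intersecting $I$ with a $p$-sample of $A$. Use the same samples of $A$ in both runs. The probability that any of them contains $j$ is at most $\ell(2\ell+1)p$. Condition on the complementary event, which does not affect the coins of the other indices.

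We claim that $I\setminus\{j\}=I'\setminus\{j\}$ in every round. If this holds at the start of a round, both runs draw the same sampled vectors. They therefore have the same $L$ and $\tau$, and the same $\hat q_i$ for $i\ne j$. So $J\setminus\{j\}=J'\setminus\{j\}$, which proves the claim by induction. The sums $\sum_{i\in J}\delta_ix_i$ also agree. It remains to compare $u$ with $u'$.

Fix a round. Let $T$ be a $p$-sample of $I\setminus\{j\}$, and put $\bar w_i^0=\mathbb E[w_i(T)\mid i\in T]$. These vectors are common to both runs. If $j\notin I$, then $\bar w_i=\bar w_i^0$. If $j\in I$, then for $i\ne j$,
$$\bar w_i-\bar w_i^0=p\,\mathbb E\big[w_i(T\cup\{j\})-w_i(T)\mid i\in T\big].$$
By Jensen's inequality and Lemma 1,
$$\sum_{i\ne j}|\bar w_i-\bar w_i^0|^2\le p\,\mathbb E\sum_{i\in T}|w_i(T\cup\{j\})-w_i(T)|^2\le p.$$
The same bound holds in the second run, so $\sum_{i\ne j}|\bar w_i-\bar w_i'|^2\le4p$.

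The map $(q,\phi)\mapsto\phi/\max(q,\frac14)$ is $17$-Lipschitz on $\{|\phi|\le1\}$. Thus $\sum_{i\ne j}|\psi_i-\psi_i'|^2\le34^2p$. The coefficients $1-\delta_i/p$, $i\ne j$, are centered and have variance at most $1/p$. They are independent of each other and of $J,\psi,\psi'$. Therefore
$$\mathbb E\Big|\sum_{i\in J\setminus\{j\}}\Big(1-\frac{\delta_i}p\Big)(\psi_i-\psi_i')\Big|^2\le34^2.$$
Since $\delta_j=0$, index $j$ contributes at most $8$ to $|u-u'|$. Hence $\mathbb E|u-u'|\le42$.

Given all the samples, the output is the same function of the independent vectors $u+g/p$ in both runs. By (F3) and convexity of total variation, the distance between the output laws is at most
$$\ell(2\ell+1)p+\frac{42\,\ell p}{\sqrt{2\pi}}\le20\ell^2p.\qquad∎$$

## C Missing Proofs from Section 4

### C.1 Upper Bound

**Proof of Theorem 3.** *Exactness.* Condition on the sets $A_{v,k}$, whose law does not depend on the data. Let $S'$ be the edited dataset.

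Training draws the $Y_v$ in order. The increments in $v$ are determined by the dataset and the earlier node values. Let $P_v$ and $Q_v$ be the conditional laws of $Y_v$ given those values, under $S$ and $S'$. For the same earlier values, the increments agree in every slot except $j$. So $P_v=Q_v$ when $j\notin v$. When $j\in v$, these are the two laws used by Algorithm 3.

Expose the old values $Y_v$ and the new values $Y_v'$ together, in order. Suppose they have agreed before $v$. The coupling decisions so far used only earlier values and fresh coins, so $Y_v$ still has conditional law $P_v$. Hence $Y_v'$ has conditional law $Q_v$. After a disagreement, $Y_v'$ is drawn afresh from $Q_v$, given the new history.

Thus $(Y_v')$ has the law of training on $S'$. The rest of the state is the same function of $S'$, the sets $A_{v,k}$ and $(Y_v')$ as in training. Induction extends this to sequences of edits.

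*Cost.* Let $Z_t$ count the pairs $(v,k)$ with $t\in A_{v,k}$. The $Z_t$ are independent, and $\mathbb EZ_t\le\ell^2\theta$. Training therefore makes at most $\ell^2s$ expected queries.

Given the sets $A_{v,k}$, Theorem 2 bounds the probability that an edit of slot $j$ changes some node by $20\ell^2pZ_j$. Resuming training takes at most $\sum_{t\ne j}Z_t$ queries. The expected cost is at most
$$\ell^2\theta+20\ell^2p\cdot\ell^2\theta\cdot\ell^2s\le21\ell^6ms/n.$$

*Accuracy.* The increments in $v$, whether queried or not, are determined by nodes that end strictly before $v$ does. They are therefore independent of the sets $A_{v,k}$ and of the internal randomness at $v$. Condition on them.

By Theorem 2, (F2) and (1), each of the $\ell$ independent candidates for $Y_v$ has expected distance at most
$$e_v=2C\ell^9\,\frac nm\,h_{x|_v}(m)+4\,\frac ns\,r_{x|_v}(s)$$
from $\sum_{i\in v}x_i$. The second term is the sampling error, which is absent if $\theta=1$.

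By the inequalities of Markov and Hoeffding, more than half of the candidates have error at most $4e_v$, except with probability $e^{-\ell/8}$. In that case the ball defining the median has radius at most $8e_v$ and contains one of these candidates. So $Y_v$ has error at most $12e_v$. Take a union bound over the at most $2n$ nodes, and sum over the at most $\ell$ nodes of each prefix. ∎

### C.2 Lower Bound

**Proof of Theorem 4.** Replace $m$ by $\min(m,\lfloor n/16\rfloor)$, and likewise $s$. This reduces each by a factor of at most $32$. By (1), it reduces $h(m)/m$ and $r(s)/s$ by a factor of at most $2$. So we may assume $m,s\le n/16$.

*First half of the instance.* Take $v_1,\dots,v_k$ and $\eta$ from Lemma 5 below. Put $b=\lfloor n/(2m)\rfloor\ge n/(4m)$. In the first $\lfloor n/2\rfloor$ slots, lay out $\lfloor m/k\rfloor$ consecutive segments, each consisting of $k$ groups of $b$ slots. Every nonempty slot in the $i$-th group of a segment has increment $v_i$, whatever the history. There are $K=k\lfloor m/k\rfloor$ groups, and $m/2<K\le m$. Unused slots, in either half, have increment $0$.

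Suppose exactly the groups in $T\subseteq[K]$ survive. Given answers $y$, subtract the answers at the two ends of each segment, with $y_0=0$. Choose a subset of that segment's groups whose total increment is closest to the result. Let $\mathrm{dec}(y)\subseteq[K]$ be the union of these subsets.

If $y$ is accurate, then in each segment the chosen and true totals differ by at most $4\alpha n$. For small $c$ this is at most $b\eta$. Lemma 5 then gives
$$|\mathrm{dec}(y)\,\triangle\,T|\le K/100.\tag{7}$$

*Second half of the instance.* Choose $s$ vectors of $\mathcal X$ with Rademacher average at least $\frac34r(s)$. Repeat each eight times to obtain $u_1,\dots,u_{8s}$. Since $\mathbb E|\epsilon_1+\dots+\epsilon_8|>2$, Jensen's inequality gives
$$\mathbb E\Big\|\sum_i\epsilon_iu_i\Big\|\ge\tfrac32r(s).$$
Let $\beta(D,i)$, for $D\subseteq[K]$ and $i\le8s$, be a table of independent fair bits. Give each $i$ its own $b'=\lfloor n/(16s)\rfloor\ge n/(32s)$ slots in the second half. These slots have increment $\beta(\mathrm{dec}(y),i)\,u_i$. This is a valid learner, because $\mathrm{dec}$ reads only first-half answers. Each query reads at most one entry of the table.

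*Requests.* Delete the $K$ groups one after another, in a uniformly random order independent of the table. Let $T_t$ be the surviving set after $t$ groups have been deleted. Let $D_t$ be the decoding of the scheme's answers at that time. These answers are accurate with probability at least $0.998$.

*Each selected row is expensive.* Condition on the deletion order, the scheme's coins and all entries read by time $t$. This fixes the answers and $D_t$, and leaves the unread entries independent and fair.

Suppose at most $s$ entries of row $D_t$ have been read. The true sum over the second half is then a fixed vector plus $\frac{b'}2Z$, where $Z$ is the Rademacher sum of the $u_i$ with unread entries. By the triangle inequality, $\mathbb E\|Z\|\ge\frac32r(s)-r(s)=\frac12r(s)$.

The Paley–Zygmund inequality and (F2) give $\Pr[\|Z\|\ge r(s)/4]\ge\frac18$. Since $Z$ is symmetric, it is at distance at least $r(s)/4$ from any fixed vector with probability at least $\frac1{16}$. In that event, $y_n-y_{\lfloor n/2\rfloor}$ has error at least $b'r(s)/8>2\alpha n$, and the answers are inaccurate. Hence
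$$\Pr[\text{at most }s\text{ entries of row }D_t\text{ are read by time }t]\le16\cdot0.002=0.032.\tag{8}$$
The case $t=0$ uses only accuracy, and proves the claim about training. It also proves the theorem when $K\le3$. Assume now that $K\ge4$.

*Many selected rows are distinct.* Call $t$ *identified* if it is the unique minimizer of $t'\mapsto|D_t\triangle T_{t'}|$ on $\{0,\dots,K\}$. Distinct identified times have distinct sets $D_t$.

Fix $t\in[K/4,3K/4]$. By approximate weak unlearning, we may replace $D_t$ by the decoding $D$ of an independent training run on the current dataset. This changes the joint law with the deletion order by at most $10^{-3}$. Given $T_t$, the set $D$ is independent of the deletion order. It satisfies (7) with probability at least $0.999$. Condition on $T_t$ and on such a $D$.

Going forward from $t$, the elements of $T_t$ are removed in uniformly random order. Removing an element of $D$ increases the distance to $D$ by one, and removing any other element decreases it by one. By (F6), the distance stays strictly above its value at $t$, except with probability $2|T_t\setminus D|/(K-t)$.

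Going backward, the deleted elements return in uniformly random order. The same argument gives an exceptional probability of $2|D\setminus T_t|/t$. By (7), the two probabilities sum to at most $0.08$. So $t$ is identified with probability at least $0.918$.

*Counting.* By (8), with probability at least $0.88$ the time $t$ is identified and more than $s$ entries of its row are read. There are at least $K/4$ integers in $[K/4,3K/4]$, and different identified times account for different entries. The expected number of queries is at least $0.88\,sK/4\ge ms/10$. Some fixed table and deletion order attain this average. ∎

**Lemma 5.** *Suppose $h(m)>0$ and put $\eta=h(m)/(200\ln(2m))$. There are $1\le k\le m$ and $v_1,\dots,v_k\in\mathcal X$ such that $\|\sum_i\sigma_iv_i\|>\eta$ for every $\sigma\in\{-1,0,1\}^k$ with at least $k/100$ nonzero entries.*

*Proof.* Suppose not. Given any $m$ vectors of $\mathcal X$, we can repeatedly assign signs to at least one percent of those still unsigned, at cost at most $\eta$ each time. All vectors are signed within $100\ln(2m)$ steps. This gives $h(m)\le h(m)/2$, a contradiction. ∎

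### C.3 The Characterization

**Proof of Theorem 1.** Let $\Lambda=C\ell^{10}$ with $C$ large. For the lower bounds, apply Theorem 4 with $m=M(\Lambda\alpha)$ and $s=N(\Lambda\alpha)$. If either is zero, then $h(1)\le\Lambda\alpha$, so both are zero and there is nothing to prove.

For the upper bounds, write $M=M(\alpha/\Lambda)\le N=N(\alpha/\Lambda)$. There are three cases.

- If $M=0$, every increment has norm at most $\alpha$. Answering zero needs no queries.
- If $M=n$, compute exact answers and retrain after every request.
- Otherwise, apply Theorem 3 with $m=M+1$ and $s=\min(N+1,n)$.

In the last case $h(m)/m\le\alpha/\Lambda$, and either $s=n$ or $r(s)/s\le\alpha/\Lambda$. So the scheme is $\alpha$-accurate. It trains with at most $2\ell^2N$ expected queries, and its amortized cost is at most $22\ell^6ms/n\le\Lambda MN/n$. ∎

## D Missing Proofs from Section 5

**Proof of Theorem 5.** Put $m=\lceil\rho n\rceil$. The upper bound is Theorem 2 with $p=\rho/(20\ell^2)$.

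For the lower bound, assume $h(m)>0$ and take $v_1,\dots,v_k$ and $\eta$ from Lemma 5. Put $b=\lfloor1/(2\rho)\rfloor$, so that $b\ge1/(4\rho)$ and $kb\le n$. Draw $k$ independent fair bits. Fill the $i$-th group of $b$ inputs with $v_i$ or with $0$, according to the $i$-th bit, and set all other inputs to $0$.

Suppose the expected error is at most $b\eta/20$. Then the error is at most $b\eta/2$ with probability at least $0.9$. In that event, by Lemma 5, the bit vector whose sum is closest to the output is wrong in at most one percent of its positions. So the expected fraction of wrong bits is at most $0.11$.

However, flipping one bit changes the output law by at most $b\rho\le\frac12$. Every bit is therefore guessed wrongly with probability at least $\frac14$. This contradiction shows that the expected error exceeds $b\eta/20\ge c\,h(m)/(\rho\ell)$. ∎

**Proof of Corollary 6.** Exactness and the query bound follow from Theorem 3.

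Write $\mathcal L(w)$ for the population risk and $e_t$ for the excess risk of $w_t$. Since $|w_t-w_{t-1}|\le D/(t-1)$, we have $|x_t|\le G+HD$. The sequence $\zeta_t=\sum_{i\le t}x_i-t\nabla\mathcal L(w_t)$ is a martingale, so $\mathbb E|\zeta_t|\le(G+HD)\sqrt t$. Smoothness, convexity and the choice of the update give
$$t\,e_{t+1}\le(t-1)e_t+D\,\big|y_t/t-\nabla\mathcal L(w_t)\big|+\frac{HD^2}{2t}.$$
By Theorem 3, except with probability $n^{-10}$, we have for all $t$
$$|y_t-t\nabla\mathcal L(w_t)|\le|\zeta_t|+C\ell^{10}n\bar h/m.$$
Sum the recursion over $t$, divide by $n$ and take expectations, using $e_{n+1}\le GD$ on the exceptional event. ∎
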